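# The relaxation order of moment-SOS hierarchies for arrow-type polynomial matrix inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Handa, Tyburec, Fantuzzi, Magron and Kočvara proved that the moment sum-of-squares (mSOS) hierarchy still converges when the arrow decomposition (AD) is applied to its localizing matrices. We determine the worst-case relaxation order of this hierarchy, under the same assumptions. Suppose that the blocks of the matrix inequality can be bisected recursively, in $h$ rounds, along interfaces of dimension at most $w$. For fixed degrees and border size, order $w/\varepsilon$, up to a factor polynomial in $h$ and $\log(w/\varepsilon)$, gives tolerance $\varepsilon$ in the objective and in the constraint. The bound involves neither the number of variables, nor the size or conditioning of the matrix, nor a constraint qualification. We show that it is sharp up to logarithmic factors, jointly in $w$ and $\varepsilon$. As an application, for frames of bounded treewidth and fixed volume fraction, an order polylogarithmic in the number of elements approximates the minimum compliance to any fixed relative accuracy.

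## 1 Introduction

The mSOS hierarchy [3] bounds the minimum of a polynomial optimization problem from below by semidefinite programs. It extends to polynomial matrix inequalities (PMIs) and converges under an Archimedean condition [4, 5]. With $n_x$ variables, the moment matrix of order $r$ has $\binom{n_x+r}{r}$ rows. The cost of the method therefore depends above all on how fast $r$ must grow with the size of the problem.

Most convergence rates concern a fixed problem. For scalar constraints, the optimal worst-case error $\Theta(\log^4 r/r^2)$ was recently announced in [8], with constants depending on the data. Rates for PMIs are given in [6, 7]. The explicit degree bound of [6] contains the factor $n_x^2$, Łojasiewicz constants, and a factor at least exponential in the size of the matrix. Rates under correlative sparsity are known [9], but they require every constraint to involve few variables. For scalar constraints coupling many variables, sparsity can be restored by adding partial sums as new variables [10].

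In structural optimization, one arrow-type PMI couples all design variables [19]. Kočvara [2] decomposed linear inequalities of this type by introducing interface forces and local compliances. Handa et al. [1] applied this decomposition to the mSOS relaxations. Their main result, recalled as Theorem 1 below, is that the resulting bounds are at least as tight as the standard ones and converge. It gives no estimate of the order.

**Contribution and organization of the manuscript.** We show that the interface dimension, which governs the number of additional variables in AD, also governs the relaxation order. Section 2 recalls the hierarchy, and Section 3 defines the width of a nested decomposition. Section 4 proves the upper bound (Theorem 2) and the matching lower bound (Theorem 3). For bounded width and balanced bisections, the order is polylogarithmic in the number of blocks. Theorem 3 also shows that the faster rates available for a fixed problem cannot hold uniformly. Section 5 treats frames, and Section 6 concludes.

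Several tools come from earlier work. Concentrating a low-dimensional vector by reweighting a pseudo-moment sequence is an idea of Barak, Kothari and Steurer [11]. Lemma 1 is a variant of it based on a Jackson-type kernel; see also [14]. Rounding along a tree decomposition of small depth appears in [12], and our trees are nested dissections [13]. Lemma 3 resembles the method of multipliers [15], run with a decreasing penalty. The lower bound builds on the parity functionals of Grigoriev [16] and Schoenebeck [17]. The main new step is to fix the forces and compliances of a possibly singular PMI at a cost nearly linear in $w/\varepsilon$.

## 2 Notations and background

### 2.1 Notation and definitions

We write $[p]=\{1,\dots,p\}$, $A^\dagger$ for the pseudoinverse, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are in base 2. A pseudo-moment vector $y$ defines the functional $L_y(x^\alpha)=y_\alpha$. For a polynomial matrix $P$, the localizing matrix $M_j(Py)$ represents the form $L_y(v^\top Pu)$ on polynomial vectors of degree at most $j$. The choice $P=1$ gives the moment matrix $M_j(y)$.

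We use three classical facts.

- **(F1)** A univariate polynomial nonnegative on $[0,1]$ is a sum of terms $\sigma$, $s\sigma$, $(1-s)\sigma$ and $s(1-s)\sigma$ of no larger degree, with each $\sigma$ SOS. On $[0,\infty)$ the first two types suffice. This is the Markov–Lukács theorem.
- **(F2)** For $0<\delta\le1$ and $r\ge2$, there is a polynomial $\pi_\delta$ of degree $O(\delta^{-1/2}\log r)$ with $1-r^{-10}\le s\pi_\delta(s)\le1$ on $[\delta,5]$. Take for $1-s\pi_\delta(s)$ the square of a Chebyshev polynomial of this interval, normalized at $0$.
- **(F3)** For $i\ge0$, there is a polynomial $\varphi_i$ of degree at most $2^i$ with $|\sqrt s-\varphi_i(s)|\le2^{-i}$ on $[0,1]$. Truncate the Chebyshev series of $|u|$ and put $s=u^2$.

### 2.2 The arrow-decomposed hierarchy

Let $\mathcal K=\{x\in\mathbb R^{n_x}:G(x)\succeq0\}$ be nonempty. We consider

$$
f^*=\min_{x\in\mathcal K}f(x),\qquad f=\sum_{k=1}^pf_k,\qquad G=\sum_{k=1}^pG_k,\qquad G_k=\begin{bmatrix}A_k&B_k\\B_k^\top&\Gamma_k\end{bmatrix}.\tag{1}
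$$

The polynomial matrices $A_k$ and $\Gamma_k$ are symmetric of sizes $n$ and $m\ge1$, and $\Gamma=\sum_k\Gamma_k$. The set $\mathcal I_k$ indexes the nonzero rows of $A_k$, and $B_k$ vanishes outside these rows. We call $(f_k,G_k)$ the $k$-th *block*. Side constraints are included as additional diagonal entries.

**Assumption 1 (Archimedean condition).** The integer $d\ge1$ bounds the degrees of all $f_k$ and $G_k$. For every $i$ we have $1-x_i^2=\sigma_i+\langle S_i,G\rangle$, with an SOS polynomial $\sigma_i$ and an SOS matrix $S_i$ of degree at most $2d$.

**Assumption 2 (Positive semidefiniteness).** Every $A_k$ is positive semidefinite on $\mathcal K$.

These are the assumptions of [1], after a rescaling of $x$. If the variable bounds are among the constraints, $d$ is simply the degree of the data.

Let $r_G=\max_k\lceil\deg G_k/2\rceil$. The relaxation called "AD posterior to mSOS" in [1] is

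$$
\begin{aligned}
f^{\rm AD}_r=\inf\ &L_y(f)\\
\text{s.t. }&y_0=1,\quad M_r(y)\succeq0,\quad \textstyle\sum_k\mathsf D_k=0,\quad\sum_k\mathsf C_k=M_{r-r_G}(\Gamma y),\\
&\begin{bmatrix}M_{r-r_G}(A_ky)&M_{r-r_G}(B_ky)+\mathsf D_k\\ *&\mathsf C_k\end{bmatrix}\succeq0,\quad k\in[p],
\end{aligned}\tag{2}
$$

where $\mathsf D_k$ is supported on the block rows that $\mathcal I_k$ shares with other index sets. Every feasible $y$ satisfies

$$
y_0=1,\quad M_r(y)\succeq0,\quad M_{r-r_G}(Gy)\succeq0,\quad M_{r-r_G}(A_ky)\succeq0\ \ (k\in[p]).\tag{3}
$$

Conversely, (3) implies feasibility, by [1, Theorem 3]. Let $f_r$ be the standard mSOS bound, obtained by omitting the last condition in (3).

**Theorem 1** ([1, Theorem 5]). *Under Assumptions 1 and 2, $f_r\le f_r^{\rm AD}\le f^*$ at every admissible order, and $f_r^{\rm AD}\to f^*$.*

## 3 Nested arrow decompositions

We first fix the scale against which errors are measured. For each nonzero coefficient of $G_k=\sum_\alpha G_{k,\alpha}x^\alpha$, choose a matrix $\bar G_{k,\alpha}\succeq\pm G_{k,\alpha}$ that is block diagonal with blocks of sizes $n$ and $m$. The diagonal matrix of absolute row sums is always a possible choice. Put

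$$
\bar G_k=\sum_\alpha\bar G_{k,\alpha}=\operatorname{diag}(\bar A_k,\bar\Gamma_k),
$$

and let $\bar f_k$ be the sum of the absolute values of the coefficients of $f_k$.

A subscript $T\subseteq[p]$ denotes summation over $k\in T$ and is omitted for $T=[p]$. We assume $\bar\Gamma\succ0$, enlarging a majorant if necessary. The optimal value at tolerance $\varepsilon$ is

$$
f^*(\varepsilon)=\min\{f(x):x\in[-1,1]^{n_x},\ G(x)+\varepsilon\bar G\succeq0\}.
$$

By compactness, $f^*(\varepsilon)\to f^*$ as $\varepsilon\downarrow0$.

A *dissection tree* is a binary tree whose root is $[p]$, whose leaves are the singletons, and in which each inner node $T$ is the disjoint union of its children $T_1,T_2$. A variable is *attached* to the smallest node containing all blocks in which it occurs. Let $V_T$ be the range of $\bar A_T$, and set

$$
w_T=\dim(V_{T_1}\cap V_{T_2})+\#\{\text{variables attached to }T\},
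$$

omitting the first term at leaves. The *width* of the tree is $\max_Tw_T$.

**Proposition 1.**

1. *Suppose that each $\bar A_k$ is supported on $\mathcal I_k$. Form a graph on the rows $[n]$ and the variables by making $\mathcal I_k$ and the variables of block $k$ a clique, for every $k$. If this graph has treewidth $\tau$, there is a dissection tree of width at most $\tau+1$ and height $O(\log p)$.*
2. *Suppose that each block has one variable and no variable is shared. Then every dissection tree has width at most $\max(1,s)$, where $s=\sum_k\operatorname{rank}\bar A_k-\operatorname{rank}\bar A$.*

*Proof.* (1) Duplicating bags gives a tree decomposition of maximum degree three in which each block has its own leaf bag. If $|T|\ge2$, some edge separates the leaves belonging to $T$ into two parts of size at most $2|T|/3$. Take these parts as $T_1,T_2$. The rows and variables occurring in both parts lie in one bag, so $w_T\le\tau+1$. The same bound is clear at the leaves.

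(2) The nonnegative numbers $\dim(V_{T_1}\cap V_{T_2})=\dim V_{T_1}+\dim V_{T_2}-\dim V_T$ sum to $s$ over the inner nodes. ∎

**Example 1.** Consider a plane beam with $p$ consecutive elements, each with its own design variable. Two adjacent segments share three degrees of freedom. Repeated halving gives width at most $3$ and height $\lceil\log p\rceil$, although the PMI involves all $p$ variables.

## 4 Interface width and the relaxation order

The following is our main result.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Suppose that Assumptions 1 and 2 hold and that (1) has a dissection tree of width at most $w$ and height at most $h$, where $w,h\ge1$. Let $0<\varepsilon\le1$ and $r\ge2$ satisfy*

$$
r\ \ge\ c\,\frac w\varepsilon\,(d\,m\,h\log r)^c.\tag{4}
$$

*Then for every $y$ feasible in (2) there is $x^\circ\in[-1,1]^{n_x}$ with*

$$
G(x^\circ)+\varepsilon\bar G\succeq0,\qquad f(x^\circ)\le L_y(f)+\varepsilon\bar f.
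$$

*In particular,*

$$
f^*(\varepsilon)-\varepsilon\bar f\ \le\ f_r^{\rm AD}\ \le\ f^*.\tag{5}
$$

Every problem has a dissection tree, so (5) contains the convergence statement of Theorem 1.

The proof descends the tree. At each node we reweight $L_y$ by a square until the additional variables of AD can be replaced by constant matrices. The two children are then treated independently, so degrees add up only along a branch.

### 4.1 Localizing matrices as operators

Fix $y$ satisfying (3), and write $L=L_y$. After a congruence in the last $m$ coordinates, we may assume $\bar\Gamma=I$. Let $\eta$ be the power of two with

$$
\varepsilon/2<2000\,dmh\,\eta\le\varepsilon,
$$

and let $q=\lceil10\log r\rceil$. By taking $c$ large, we may assume that $r\ge10d$, that $\eta\ge1/r$, and that $r$ exceeds any given absolute constant. We write $\widetilde O(a)$ for a quantity at most $c'(dmh\log r)^{c'}a$, where $c'$ is absolute and independent of $c$.

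Put $t=\lfloor r/2\rfloor$. Let $\mathcal H$ be the space of polynomials of degree at most $t$, with inner product $L(uv)$, modulo null vectors. A polynomial matrix $P$ of degree at most $d$ defines an operator $\hat P$ by $\langle v,\hat Pu\rangle=L(v^\top Pu)$. This is well defined by the Cauchy–Schwarz inequality. A constant matrix $D$ is identified with $D\otimes I$.

Assumption 1 and (3) give $L(x_i^2u^2)\le L(u^2)$ for $\deg u\le t+d$. Each monomial of degree at most $d$ therefore defines a self-adjoint contraction. Diagonalizing these contractions one at a time gives $\pm\hat G_T\preceq\bar G_T$. Hence $\hat G_T=\bar G_T^{1/2}Y\bar G_T^{1/2}$ for some $\|Y\|\le1$, and $\hat B_T$ maps into $V_T\otimes\mathcal H$. With $W_T=(\bar A_T^\dagger)^{1/2}$, we obtain

$$
\begin{gathered}
\hat G\succeq0,\qquad0\preceq\hat A_T\preceq\bar A_T,\qquad\|\hat f_T\|\le\bar f_T,\\
\|W_T\hat B_T\|^2\le\operatorname{tr}\bar\Gamma_T,\qquad\|\hat\Gamma_T\|\le\operatorname{tr}\bar\Gamma_T.
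\end{gathered}\tag{6}
$$

An operator $X:\mathcal H^b\to\mathcal H^a$ has *degree at most $e$* if there is a polynomial matrix $P$ of degree at most $e$, its *symbol*, such that $X$ and $X^\top$ act as multiplication by $P$ and $P^\top$ on vectors of degree at most $t-e$. Degrees are subadditive under products, and the operators $\hat P$ have degree at most $d$.

A *state* is a polynomial $\psi$ of degree at most $r/10$ with $L(\psi^2)=1$. We define a matrix $\langle X\rangle_\psi$ and a seminorm $\|X\|_\psi$ by

$$
u^\top\langle X\rangle_\psi v=\langle u\otimes\psi,X(v\otimes\psi)\rangle,\qquad\|X\|_\psi=\max_{\|v\|=1}\|X(v\otimes\psi)\|.
$$

Thus $\|\langle X\rangle_\psi\|\le\|X\|_\psi\le\|X\|$.

A *cell of cost $j\le r/10$* is the set of all states with $L(\sigma\psi^2)\le1$, where $\sigma$ is SOS of degree at most $2j$. We require that some state of degree at most $j$ satisfies

$$
L(\sigma\psi^2)\le1-r^{-2}+jr^{-3}.\tag{7}
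$$

In particular, cells are nonempty. A *subcell* is a cell obtained by adding an SOS polynomial to $\sigma$. A property holds *on a cell* if it holds for all its states, and it then holds on every subcell. We say that $X$ is *pinned with tolerance $\xi$* on a cell if there is a constant matrix $z$ with $\|X-z\|_\psi\le\xi$ on that cell.

The lemmas below state the additional cost of passing to a subcell. They apply as long as the total cost stays at most $r/10$, which we verify in Section 4.3. The first two are proved in Appendix A.1.

**Lemma 1.** *Let $X:\mathcal H^b\to\mathcal H^a$, with $b\le m$, have degree at most $e$, where $e\ge1$. Let $P$ be its symbol, and let $\|X\|\le M$ and $\xi>0$. At cost $\widetilde O(ae(1+M/\xi))$, every cell has a subcell on which, for some constant matrix $z$,*

$$
L(\psi^2\|P-z\|_F^{2q})\le\xi^{2q},\qquad L(\psi^2\|P-z\|_F^2)\le\xi^2.
$$

*In particular, $X$ is pinned with tolerance $\xi$.*

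For $\nu>0$, a *$\nu$-load* is an operator $F=B+D:\mathcal H^m\to\mathcal H^a$, where $B$ has degree at most $d$, $\|B\|^2\le\nu$, and $D$ is any constant matrix. The next lemma turns a compliance bound on a cell into a bound in operator norm.

**Lemma 2.** *Let $K$ have degree at most $d$ and satisfy $\delta I\preceq K\preceq4I$, where $1/r\le\delta\le1$. Let $F$ be a $\nu$-load with $\langle F^\top K^{-1}F\rangle_\psi\preceq\nu I$ on a cell. There are an operator $F^\circ$ of degree $\widetilde O(\delta^{-1/2})$ and a subcell, at cost $\widetilde O(\delta^{-1/2})$, such that*

$$
\|K^{-1/2}F^\circ\|^2=\widetilde O(\nu),\qquad\|K^{-1/2}(F-F^\circ)\|_\psi\le r^{-3}\sqrt\nu\quad\text{on the subcell.}
$$

### 4.2 Fixing the additional variables

In this subsection, $A$ has degree at most $d$ and satisfies $\eta I\preceq A\preceq2I$, and $F$ is a $\nu$-load.

We begin with the interface forces. In mechanical terms, we join two substructures by a spring and halve its stiffness repeatedly. At each step, the force carried by the spring is transferred to a constant load.

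**Lemma 3.** *Let $\Pi$ be a constant orthogonal projection of rank at most $w$. Suppose that $\langle F^\top(A+\eta^{-1}\Pi)^{-1}F\rangle_\psi\preceq C\preceq\nu I$ on a cell. There are a constant matrix $\Delta=\Pi\Delta$ and a subcell, at cost $\widetilde O(w/\eta)$, on which*

$$
\langle(F-\Delta)^\top(A+\eta I)^{-1}(F-\Delta)\rangle_\psi\preceq C+\eta\nu I.
$$

*Proof.* For $\lambda>0$ and any vector $b$,

$$
b^\top(A+\lambda\Pi)^{-1}b=\min_{g=\Pi g}\big\{(b-g)^\top A^{-1}(b-g)+\lambda^{-1}\|g\|^2\big\},\tag{8}
$$

with minimizer $g=\lambda\Pi(A+\lambda\Pi)^{-1}b$.

Write $E_\lambda(F)=F^\top(A+\lambda\Pi)^{-1}F$. We pass from $\lambda=1/\eta$ to $\lambda=\eta$ in $J=2\log(1/\eta)$ halvings, raising the bound on $\langle E_\lambda(F)\rangle_\psi$ by $(\eta\nu/J)I$ each time. The bound thus never exceeds $2\nu I$. Put $\xi^2=\eta\nu/(8J)$.

At one step, let $K=A+\lambda\Pi$ and $S=(I+\lambda\Pi)^{-1/2}$. Then $\eta I\preceq SKS\preceq2I$. Apply Lemma 2 to $SKS$ and the $2\nu$-load $SF$, and multiply the resulting operator by $S^{-1}$. This gives $F^\circ$ with

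$$
\|K^{-1/2}F^\circ\|^2=\widetilde O(\nu),\qquad\|K^{-1/2}(F-F^\circ)\|_\psi\le r^{-3}\sqrt{2\nu}.
$$

By (F2), the operator $R=S\pi_\eta(SKS)S$ satisfies $(1-r^{-10})K^{-1}\preceq R\preceq K^{-1}$. Set

$$
X=\sqrt\lambda\,\Pi K^{-1}F,\qquad X^\circ=\sqrt\lambda\,\Pi RF^\circ.
$$

Since $\|\sqrt\lambda\,\Pi K^{-1/2}\|\le1$, we have

$$
\|X^\circ\|=\widetilde O(\sqrt\nu),\qquad\|X-X^\circ\|_\psi\le(r^{-10}+r^{-3})\sqrt{2\nu}\le\xi.
$$

The operator $X^\circ$ has degree $\widetilde O(\eta^{-1/2})$. In an orthonormal basis of the range of $\Pi$, it has at most $w$ rows. Lemma 1 pins it with tolerance $\xi$ at cost $\widetilde O(w\eta^{-1/2}\sqrt\nu/\xi)=\widetilde O(w/\eta)$. On the resulting subcell, $\|X-z\|_\psi\le2\xi$ for a constant $z=\Pi z$.

Let $F'=F-\sqrt\lambda z$ and $u=v\otimes\psi$ with $\|v\|=1$. Use (8) with parameter $\lambda/2$, with $b=F'u$, and with the test vector $g=\sqrt\lambda(X-z)u$. Then $b-g=Fu-\sqrt\lambda Xu$, and $\sqrt\lambda Xu$ is the minimizer in (8) for $\lambda$ and $Fu$. Hence

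$$
u^\top E_{\lambda/2}(F')u\le u^\top E_\lambda(F)u+2\|(X-z)u\|^2\le u^\top E_\lambda(F)u+\eta\nu/J.
$$

Since $F'$ is again a $\nu$-load, the step can be repeated. At the end, use $A+\eta\Pi\preceq A+\eta I$. ∎

We next fix the compliance. Each spectral scale of $A$ is treated separately, and scales that require a high degree are fixed only coarsely.

**Lemma 4.** *Suppose that $\langle F^\top A^{-1}F\rangle_\psi\preceq\nu I$ on a cell. At cost $\widetilde O(1/\eta)$, there is a subcell in which any two states $\psi,\psi'$ satisfy*

$$
\langle F^\top(A+\eta I)^{-1}F\rangle_\psi\preceq\langle F^\top A^{-1}F\rangle_{\psi'}+72\eta\nu I.
$$

*Proof.* Write $\eta=2^{1-J}$. For $j\in[J]$, let $\delta_j=2^{j-1}\eta$ and $\theta_j=\eta/(2J\delta_j)$, and define

$$
g_j(s)=\frac{\delta_j}{(s+\delta_j)(s+2\delta_j)}\quad(j<J),\qquad g_J(s)=\frac1{s+1}.
$$

On $(0,2]$ we have $g_j\le1/(s+\delta_j)$ and $\theta_jg_j\le\eta/(Js(s+\eta))$. The sum of the $g_j$ telescopes, so

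$$
\sum_jg_j=\frac1{s+\eta},\qquad\sum_j(1+\theta_j)g_j\le\frac1s.\tag{9}
$$

Fix $j$ and put $\xi_j^2=\eta\theta_j\nu/J$. Apply Lemma 2 with $K=A+\delta_jI$ and $\delta=\delta_j$ to obtain $F^\circ$. By (F2), there is a polynomial $\tilde g_j$ of degree $\widetilde O(\delta_j^{-1/2})$ with $(1-2r^{-10})g_j\le\tilde g_j\le g_j$ on $[0,2]$.

The operator $Y=(F^\circ)^\top\tilde g_j(A)F^\circ$ has degree $e=\widetilde O(\delta_j^{-1/2})$. It satisfies $0\preceq Y\preceq MI$ for some $M$ with $\nu\le M=\widetilde O(\nu)$. For a unit vector $v$, set $a_j(\psi)=\|g_j(A)^{1/2}F(v\otimes\psi)\|$. Then

$$
\big|a_j(\psi)-\|Y^{1/2}(v\otimes\psi)\|\big|\le(r^{-3}+2r^{-10})\sqrt\nu\le\xi_j.\tag{10}
$$

Let $i_0\ge0$ be minimal with $2^{-i_0}\sqrt M\le\xi_j$, and put $\varphi_{-1}=0$. By (F3), $Y^{1/2}$ is within $\xi_j$, in operator norm, of

$$
\sum_{i=0}^{i_0}\sqrt M\,(\varphi_i-\varphi_{i-1})(Y/M).
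$$

The $i$-th term has degree at most $2^ie$ and norm at most $3\cdot2^{-i}\sqrt M$. Pin each term with tolerance $\xi_j/(i_0+1)$. By Lemma 1, the total cost is $\widetilde O(e\sqrt M/\xi_j)=\widetilde O(1/\eta)$, and $Y^{1/2}$ is then pinned with tolerance $2\xi_j$.

Together with (10), this gives $a_j(\psi)\le a_j(\psi')+6\xi_j$. Therefore

$$
a_j(\psi)^2\le(1+\theta_j)a_j(\psi')^2+36(1+\theta_j^{-1})\xi_j^2\le(1+\theta_j)a_j(\psi')^2+72\eta\nu/J.
$$

Carry out these refinements for all $j$, sum, and use (9). ∎

### 4.3 Proof of Theorem 2

Let $\delta_T=(2\operatorname{depth}(T)+1)\eta$. Given a constant matrix $D_T$ with columns in $V_T$, write

$$
\Phi_T(\delta)=(\hat B_T+D_T)^\top(\hat A_T+\delta\bar A_T)^\dagger(\hat B_T+D_T).
$$

For every node we construct $D_T$, a constant matrix $C_T\succ0$, and a cell $\mathcal C_T$ on which the following hold.

- **(a)** $\langle\Phi_T(\delta_T)\rangle_\psi\preceq C_T$.
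- **(b)** The operators $\hat f_T$ and $\hat\Gamma_T$ are pinned with tolerances $\eta\bar f_T$ and $\eta\operatorname{tr}\bar\Gamma_T$. Each variable attached to $T$ is pinned with tolerance $\eta$.

We also choose a state $\psi_T\in\mathcal C_T$. Siblings receive the same cell and the same state, and their cell is a subcell of their parent's. By (6) and Lemma 1, property (b) can be imposed on any cell at cost $\widetilde O(w/\eta)$. If a tolerance is zero, the corresponding operator vanishes.

*Step 1: the root.* Let $g=f/\bar f$, or $g=0$ if $\bar f=0$. The polynomial

$$
\sigma=(1-r^{-2})\,\frac{(1+\eta g)^2}{L((1+\eta g)^2)}
$$

defines a cell of cost $d$, since $\psi=1$ satisfies (7). On this cell,

$$
1+2\eta\langle\hat g\rangle_\psi\le1+2\eta L(g)+\eta^2+4r^{-2},
$$

and hence

$$
\langle\hat f\rangle_\psi\le L(f)+3\eta\bar f.\tag{11}
$$

Impose (b), choose $\psi_{[p]}$, and set $D_{[p]}=0$ and $C_{[p]}=\langle\hat\Gamma\rangle_{\psi_{[p]}}+2m\eta I$. Since $\hat G\succeq0$, the Schur complement gives $\Phi_{[p]}(\eta)\preceq\hat\Gamma$. This proves (a).

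*Step 2: splitting a node.* Let $T$ be an inner node. Write $\delta=\delta_T$ and $\nu=\nu_T:=\operatorname{tr}(C_T+\bar\Gamma_T)$, and abbreviate the subscript $T_i$ to $i$. Put $D_i^0=\bar A_i\bar A_T^\dagger D_T$, so that $D_1^0+D_2^0=D_T$. On $(V_1\oplus V_2)\otimes\mathcal H$, define

$$
A=\operatorname{diag}(W_1\hat A_1W_1,W_2\hat A_2W_2)+\delta I,\qquad F=\begin{bmatrix}W_1(\hat B_1+D_1^0)\\W_2(\hat B_2+D_2^0)\end{bmatrix}.
$$

By (6), $\eta I\preceq A\preceq2I$ and $F$ is a $\nu$-load. Let $\Pi$ be the orthogonal projection onto $\{(W_1z,-W_2z):z\in V_1\cap V_2\}$. Its rank is at most $w$.

We check the hypothesis of Lemma 3. Property (a) gives $\|W_T(\hat B_T+D_T)\|_\psi\le\sqrt{2\nu}$, so $\|W_TD_T\|\le(1+\sqrt2)\sqrt\nu$. Since $\sum_i\|W_iD_i^0v\|^2=\|W_TD_Tv\|^2$, we get $\|F\|\le(2+\sqrt2)\sqrt\nu$.

For $\psi\in\mathcal C_T$ and $\|v\|=1$, let

$$
u=(\hat A_T+\delta\bar A_T)^\dagger(\hat B_T+D_T)(v\otimes\psi),\qquad\zeta=\big(W_i(\hat A_i+\delta\bar A_i)u\big)_{i=1,2}.
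$$

Then $\zeta^\top A^{-1}\zeta=v^\top\langle\Phi_T(\delta)\rangle_\psi v\le v^\top C_Tv$, and so $\|\zeta\|^2\le2\nu$. The two vectors

$$
(\hat B_i+D_i^0)(v\otimes\psi)-(\hat A_i+\delta\bar A_i)u\in V_i\otimes\mathcal H
$$

sum to zero. Therefore $F(v\otimes\psi)-\zeta$ lies in the range of $\Pi$, and its norm is at most $5\sqrt\nu$. Using it as the test vector in (8) gives

$$
\langle F^\top(A+\eta^{-1}\Pi)^{-1}F\rangle_\psi\preceq C_T+25\eta\nu I.
$$

Apply Lemma 3 with $2\nu$ in place of $\nu$. The resulting matrix $\Delta$ has the form $(W_1Z,-W_2Z)$, with the columns of $Z$ in $V_1\cap V_2$. Set $D_1=D_1^0-Z$ and $D_2=D_2^0+Z$. On the new subcell,

$$
\langle\Phi_1(\delta+\eta)+\Phi_2(\delta+\eta)\rangle_\psi\preceq C_T+27\eta\nu I\preceq2\nu I.
$$

Next, for $i=1,2$, apply Lemma 4 to $W_i\hat A_iW_i+(\delta+\eta)I$ and the $2\nu$-load $W_i(\hat B_i+D_i)$. Then impose (b) for both children. Give both children the resulting cell and a state $\psi'$ in it, and set

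$$
C_i=\langle\Phi_i(\delta+\eta)\rangle_{\psi'}+144\eta\nu I.
$$

Property (a) holds for both children, and

$$
D_1+D_2=D_T,\qquad C_1+C_2\preceq C_T+315\eta\nu_TI.\tag{12}
$$

Each splitting costs $\widetilde O(w/\eta)$. Every cell therefore has cost at most $d+(h+1)\widetilde O(w/\eta)=\widetilde O(w/\varepsilon)$. By (4), this is at most $r/10$ when $c$ is large enough, which justifies all uses of the lemmas.

*Step 3: summing the errors.* We have $\nu_{[p]}\le3m$, and (12) gives $\nu_{T_1}+\nu_{T_2}\le(1+315m\eta)\nu_T$. Thus the numbers $\nu_T$ at any fixed depth sum to at most $6m$. Writing $k$ for the leaf $\{k\}$, we obtain

$$
\sum_kD_k=0,\qquad\sum_kC_k\preceq C_{[p]}+1890\,mh\eta I.\tag{13}
$$

The common state of two siblings lies in their parent's cell. Property (b) therefore telescopes to

$$
\Big|\sum_k\langle\hat f_k\rangle_{\psi_k}-\langle\hat f\rangle_{\psi_{[p]}}\Big|\le2h\eta\bar f,\qquad\Big\|\sum_k\langle\hat\Gamma_k\rangle_{\psi_k}-\langle\hat\Gamma\rangle_{\psi_{[p]}}\Big\|\le2mh\eta.\tag{14}
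$$

At each leaf, the Schur complement and (a) give

$$
\begin{bmatrix}\langle\hat A_k\rangle_{\psi_k}+3h\eta\bar A_k&\langle\hat B_k\rangle_{\psi_k}+D_k\\ *&C_k\end{bmatrix}\succeq0.
$$

Summing over $k$, and using (13), (14) and $\bar\Gamma=I$, yields

$$
\sum_k\langle\hat G_k\rangle_{\psi_k}+1894\,mh\eta\,\bar G\succeq0.\tag{15}
$$

*Step 4: the point $x^\circ$.* If $x_i$ is attached to $T$, put $x_i^\circ=\langle\hat x_i\rangle_{\psi_T}\in[-1,1]$. If $x_i$ occurs in block $k$, then $\psi_k\in\mathcal C_T$, so $\|\hat x_i-x_i^\circ\|_{\psi_k}\le2\eta$.

Let $x^\alpha$ be a monomial of block $k$. Replacing its factors one at a time and applying the Cauchy–Schwarz inequality gives $|L(\psi_k^2x^\alpha)-(x^\circ)^\alpha|\le2d\eta$. Hence

$$
G_k(x^\circ)\succeq\langle\hat G_k\rangle_{\psi_k}-2d\eta\bar G_k,\qquad f_k(x^\circ)\le\langle\hat f_k\rangle_{\psi_k}+2d\eta\bar f_k.
$$

By (15) and the choice of $\eta$, we conclude that $G(x^\circ)+\varepsilon\bar G\succeq0$. By (11) and (14), $f(x^\circ)\le L(f)+\varepsilon\bar f$. The upper bound in (5) is part of Theorem 1. ∎

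### 4.4 Sharpness of the bound

The factor $w/\varepsilon$ is necessary, even when the blocks share no variables.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. For all integers $r\ge w\ge1/c_0$, there is a problem (1) satisfying Assumptions 1 and 2, with $m=1$, $d=2$, one variable per block and no shared variables. With row-sum majorants, it has a dissection tree of width at most $w$ and height $O(\log r)$, and*

$$
f_r^{\rm AD}<f^*(\varepsilon)-\varepsilon\bar f\qquad\text{for }\varepsilon=c_0w/r.
$$

*Proof.* Let $N=50\lfloor w/50\rfloor$, and let $Q$ be the least even integer above $c_1r/w$, where $c_1\ge4$ is a large absolute constant. Lemma 5 in Appendix A.2 provides $p=O(NQ)=O(r)$ variables and affine functions

$$
\ell_j(x)=b_j+\sum_kM_{jk}x_k,\qquad b_j\in\{0,1\},\qquad\sum_k|M_{jk}|=12Q\qquad(j\in[N]),
$$

with $\sum_j|\ell_j|\ge N/4$ on $\{0,1\}^p$. For large $c_1$, it also provides a functional $L$ on polynomials of degree at most $2r$. This functional is normalized and nonnegative on squares, and it annihilates the multiples of every $\ell_j$ and of every $\phi_k=x_k(1-x_k)$.

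Let $a_k=\sum_j|M_{jk}|$, and let $e_k$ be the $k$-th unit vector of $\mathbb R^p$. With $n=N+p$, define

$$
f_k=a_k\phi_k,\qquad A_k=\phi_k\operatorname{diag}(|M_{1k}|,\dots,|M_{Nk}|,e_k),\qquad\Gamma_k=0.
$$

Split the vector $(\ell_1,\dots,\ell_N,0)^\top$ into the $B_k$ by assigning each term $M_{jk}x_k$ to block $k$, and each $b_j$ to one block with $M_{jk}\ne0$.

Then $\mathcal K=\{x\in[0,1]^p:\ell(x)=0\}$, and this set contains $(L(x_k))_k$. Assumption 2 is clear, and Assumption 1 follows from $1-x_k^2=2\phi_k+(1-x_k)^2$. Different blocks share only the first $N$ coordinates, so a balanced tree has the stated width and height. The localizing matrices of $G$ and of all $A_k$ vanish under $L$. Thus (3) holds, and $f_r^{\rm AD}\le L(f)=0$.

Now suppose that $G(x)+\varepsilon\bar G\succeq0$. The first $N$ diagonal entries of $\bar A$, together with $\bar\Gamma$, sum to at most $50NQ$. Test the inequality with $(-\operatorname{sign}\ell(x),0,1)$, taking all signs in $\{\pm1\}$. This gives

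$$
2\sum_j|\ell_j(x)|\le f(x)+50\varepsilon NQ.
$$

The diagonal entry $N+k$ gives $\phi_k\ge-2\varepsilon$. Hence $x_k$ is within $2|\phi_k|\le2\phi_k+8\varepsilon$ of $\{0,1\}$. Rounding $x$ to a nearest Boolean point, we obtain

$$
\frac N4\le\sum_j|\ell_j(x)|+\sum_ka_k(2\phi_k+8\varepsilon)\le\frac52f(x)+121\varepsilon NQ.
$$

Since $\bar f=24NQ$, it follows that $f^*(\varepsilon)-\varepsilon\bar f\ge N/10-73\varepsilon NQ$. This is positive for $\varepsilon\le1/(1000Q)$, which holds when $c_0$ is small. ∎

## 5 Application: topology optimization of frame structures

For frames, the tolerance in the constraint can be converted into a relative error in the optimal value. We use the polynomial model of [19, 1], with a fixed load $b\ne0$ and no design-independent stiffness. Let $x_e\in[0,1]$ be the area of element $e\in[n_e]$ as a fraction of its upper bound. The stiffness matrix is

$$
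K(x)=\sum_eK_e(x_e),\qquad K_e(x_e)=\sum_{i=1}^3K_e^{(i)}x_e^i,\qquad K_e^{(i)}\succeq0,\qquad K(\mathbf 1)\succ0.
$$

Let the element weights $\ell_e>0$ sum to one, and let $\theta\in(0,1]$ be the permitted volume fraction. Scale $b$ so that $b^\top K(\mathbf1)^{-1}b=\theta^3$. The uniform design $\theta\mathbf1$ then has compliance at most one, so the minimum compliance $\gamma^*$ lies in $[\theta^3,1]$. It is the minimum of $\gamma$ subject to

$$
\begin{bmatrix}K(x)&b\\b^\top&\gamma\end{bmatrix}\succeq0,\qquad\sum_e\ell_e(\theta-x_e)\ge0,\qquad x_e(1-x_e)\ge0,\qquad1-\gamma^2\ge0.
$$

We take one block per element and one for $\gamma$. The weight constraint is a second diagonal entry of $\Gamma$, and each variable bound is a private diagonal entry of its $A_k$. Thus $m=2$ and $d=3$. We split the load as $b=\sum_eK_e(1)u$, where $u=K(\mathbf1)^{-1}b$.

The stiffness coefficients serve as their own majorants. The $e$-th load term is majorized by $\operatorname{diag}(K_e(1),u^\top K_e(1)u)$, and scalar coefficients by their absolute values. This gives

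$$
\bar A=\operatorname{diag}(2K(\mathbf1),2I),\qquad\bar\Gamma=\operatorname{diag}(1+\theta^3,1+\theta)\preceq2I.
$$

**Corollary 1.** *If (4) holds, the AD relaxation of this problem satisfies*

$$
\big(1-18\,\varepsilon^{1/3}/\theta\big)\,\gamma^*\le\gamma_r^{\rm AD}\le\gamma^*.
$$

*Proof.* Put $\rho=(2\varepsilon)^{1/3}$. Since $\gamma_r^{\rm AD}\ge0$, we may assume $\rho\le\theta$. By (5), there is $x\in[-2\varepsilon,1]^{n_e}$ with

$$
\sum_e\ell_ex_e\le\theta+2\varepsilon,\qquad\begin{bmatrix}K(x)+2\varepsilon K(\mathbf1)&b\\b^\top&\gamma_r^{\rm AD}+3\varepsilon\end{bmatrix}\succeq0.
$$

Let $x'_e=|x_e|+\rho$. Then $K(x')\succeq K(x)+2\varepsilon K(\mathbf1)$, and $\sum_e\ell_ex_e'\le\theta+6\varepsilon+\rho\le\theta+4\rho$. The design $x'/(1+4\rho/\theta)$ is therefore admissible, and

$$
\gamma^*\le(1+4\rho/\theta)^3(\gamma_r^{\rm AD}+3\varepsilon).
$$

Since $3\varepsilon=\frac32\rho^3\le\frac32(\rho/\theta)\gamma^*$, we obtain $\gamma_r^{\rm AD}\ge(1-13.5\rho/\theta)\gamma^*$. ∎

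Fix $\theta$ and a relative accuracy. By Proposition 1, an order polylogarithmic in $n_e$ suffices when the ground structure has bounded treewidth. The same holds when its degree of static indeterminacy, which is the number $s$ of that proposition, is bounded. The semidefinite programs then have quasi-polynomial size. If the ground structure is a planar graph, order $\sqrt{n_e}\,(\log n_e)^{O(1)}$ suffices. Elements may vanish, and the conditioning of $K(\mathbf1)$ plays no role.

## 6 Conclusion and perspectives

For balanced dissections of width $w$, and fixed degrees and border size, the worst-case order that the arrow-decomposed hierarchy needs for tolerance $\varepsilon$ is $w/\varepsilon$, up to logarithmic factors. The upper bound uses only the assumptions under which convergence was proved in [1].

We have not optimized the constant $c$, and the bound is not a numerical prescription for small instances. It concerns the full monomial basis and does not cover the reduced basis used in some experiments of [1]. It remains open whether the dependence on the height of the tree can be removed.

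## A Appendix

### A.1 Technical lemmas

*Proof of Lemma 1.* Divide $X$ and $\xi$ by $\max(\sqrt mM,\xi)$, so that $\xi\le1$. Let $Z$ be the vector of the $N=ab$ entries of $P$. For $\deg u\le t-e$,

$$
L(u^2\|Z\|^2)=\sum_{i=1}^b\|X(e_i\otimes u)\|^2\le L(u^2).\tag{16}
$$

Let $\ell$ be the least odd integer with $\ell\ge24/\xi$, and let $\mathsf T_\ell$ be the Chebyshev polynomial. Define the even polynomial

$$
\kappa(\rho)=\left(\frac{\mathsf T_\ell(\rho/3)}{\ell\rho/3}\right)^{N+q}.
$$

Put $\tau=\ell\rho/3$. The identity $|\mathsf T_\ell(u)|=|\sin(\ell\arcsin u)|$ shows that $|\kappa|\ge2^{-N-q}$ for $0\le\tau\le1$, and that $|\kappa|\le\tau^{-N-q}$ for $0<\tau\le\ell$. Hence

$$
\int_0^1\kappa^2\tau^{N-1}d\tau\ge\frac{4^{-N-q}}N,\qquad\int_4^\ell\Big(\frac\tau4\Big)^{2q}\kappa^2\tau^{N-1}d\tau\le\frac{4^{-N-2q}}N.\tag{17}
$$

Rescale $\kappa$ so that $\kappa(\|\cdot\|)^2$ has integral one over the ball of radius $3$ in $\mathbb R^N$. Consider

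$$
P_0(\zeta)=\int_{\|z\|\le2}\kappa(\|\zeta-z\|)^2dz,\qquad P_1(\zeta)=\int_{\|z\|\le2}\kappa(\|\zeta-z\|)^2\frac{\|\zeta-z\|^{2q}}{\xi^{2q}}dz.
$$

These polynomials are invariant under orthogonal maps, so they are polynomials in $\|\zeta\|^2$. For $\|\zeta\|\le1$, the vectors $\zeta-z$ cover the unit ball and stay in the ball of radius $3$. Since $\rho\le\rho/\xi\le\tau/8$, (17) gives

$$
1-4^{-q}\le P_0\le1,\qquad P_1\le2\cdot4^{-q}\qquad(\|\zeta\|\le1).
$$

Let the given cell have cost $j$ and defining polynomial $\sigma$, and let $\psi$, of degree at most $j$, satisfy (7). Set

$$
\psi_z=\psi\,\kappa(\|Z-z\|),\qquad\sigma_z=\sigma+\xi^{-2q}\|Z-z\|^{2q},\qquad j'=j+e(\deg\kappa+q).
$$

By (F1) and (16), the bounds on $P_0$ and $P_1$ remain valid after substituting $Z$, multiplying by $\psi^2$ or $\sigma\psi^2$, and applying $L$. Indeed, the polynomials being squared have degree at most $2j'\le r/5\le t-e$. Therefore

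$$
\int L(\psi_z^2)\,dz\ge1-4^{-q},\qquad\int L(\sigma_z\psi_z^2)\,dz\le L(\sigma\psi^2)+2\cdot4^{-q}.
$$

Both integrands are nonnegative. So some $z$ satisfies $L(\psi_z^2)>0$ and

$$
\frac{L(\sigma_z\psi_z^2)}{L(\psi_z^2)}\le L(\sigma\psi^2)+6\cdot4^{-q}\le L(\sigma\psi^2)+r^{-3}.
$$

Thus $\sigma_z$ defines a subcell of cost $j'$, and the first inequality of the lemma holds on it. The second follows from (F1), applied to $s^q-qs+q-1\ge0$ on $[0,\infty)$ with $s=\xi^{-2}\|Z-z\|^2$. ∎

*Proof of Lemma 2.* Scale $F=B+D$ so that $\nu=1/(16m)$. On the cell, $\|F\|_\psi\le2\sqrt\nu$. Hence $\|D\|\le3\sqrt\nu$ and $\|F\|\le4\sqrt\nu\le1$. Put

$$
\Phi=F^\top K^{-1}F,\qquad\Psi=\Phi(I+\Phi)^{-1}=F^\top(K+FF^\top)^{-1}F,\qquad X=F^\top\pi_\delta(K+FF^\top)F.
$$

By (F2), $X$ has degree $\widetilde O(\delta^{-1/2})$, and $(1-r^{-10})\Psi\preceq X\preceq\Psi\preceq I$.

Apply Lemma 1 to $X$ with $\xi=1/16$, and let $P$ be the symbol of $X$. Since $0\preceq\langle X\rangle_\psi\preceq\nu I$, the resulting constant matrix satisfies $\|z\|_F\le\sqrt m\,\nu+1/16\le1/8$. On the subcell,

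$$
\begin{aligned}
\|X^q\|_\psi^2&\le L(\psi^2\|P\|_F^{2q})\\
&\le L\big(\psi^2(2\|z\|_F^2+2\|P-z\|_F^2)^q\big)\\
&\le\tfrac12\,4^q(8^{-2q}+16^{-2q})\le16^{-q}.
\end{aligned}
$$

The first inequality iterates Lagrange's identity, by which $\|P\|_F^2\|u\|^2-\|Pu\|^2$ is SOS. The second holds because $b^q-a^q$ is SOS whenever $a$ and $b-a$ are. The third uses the convexity of $s^q$ and (F1) on $[0,\infty)$.

Set $F^\circ=F(I-X^q)$. Then

$$
\|K^{-1/2}(F-F^\circ)\|_\psi\le4\sqrt{r\nu}\,4^{-q}\le r^{-3}\sqrt\nu.
$$

Moreover,

$$
\|K^{-1/2}F(I-\Psi^q)\|^2\le\sup_{0\le s<1}\frac{s(1-s^q)^2}{1-s}\le q,\qquad\|\Psi^q-X^q\|\le qr^{-10}.
$$

It follows that $\|K^{-1/2}F^\circ\|^2\le(\sqrt q+1)^2\le64mq\nu$. ∎

### A.2 A system of affine equations

**Lemma 5.** *Let $N$ be a sufficiently large multiple of $50$, and let $Q\ge4$ be even. There are affine functions $\ell_j=b_j+\sum_kM_{jk}x_k$, $j\in[N]$, in $O(NQ)$ variables, with $b_j\in\{0,1\}$ and $\sum_k|M_{jk}|=12Q$, such that:*

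1. *At every Boolean point, at least $N/4$ of the $\ell_j$ are odd integers.*
2. *There is a functional $L$ on polynomials of degree up to $\Omega(NQ)$, with $L(1)=1$, that is nonnegative on squares and annihilates the multiples of all $\ell_j$ and all $x_k(1-x_k)$.*

*Proof.* We start from the random parity systems used in [17]. Choose $N$ equations $\sum_{a\in E_j}z_a\equiv b_j\pmod2$ in $N/50$ unknowns, with independent uniform triples $E_j$ and bits $b_j$. Except with probability $2^{N/50}e^{-N/8}$, every assignment violates at least $N/4$ of them.

Let $\beta>0$ be a small absolute constant. For $s\le\beta N$, the probability that some $s$ equations involve at most $u=\lfloor7s/4\rfloor$ unknowns is at most

$$
\binom Ns\binom{N/50}u\Big(\frac{50u}N\Big)^{3s}\le\big(O(1)(s/N)^{1/4}\big)^s.
$$

These bounds sum to less than $1/2$. Fix a system avoiding all these events. Then any $s\le\beta N$ of its equations contain at least $s/2$ unknowns that occur in exactly one of them.

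Take a cubic graph on $[Q]$ in which every vertex set $U$ has at least $\lambda\min(|U|,Q-|U|)$ outgoing edges, where $\lambda>0$ is absolute. Such graphs exist by [18]. Introduce bits $z_{a,i}$ for $i\in[Q]$, and bits $z'_{j,e}$ for its edges $e$. For $j\in[N]$ and $i\in[Q]$, impose

$$
\sum_{a\in E_j}z_{a,i}+\sum_{e\ni i}z'_{j,e}+b_j\mathbf1_{i=1}\equiv0\pmod2.\tag{18}
$$

For a set $S$ of these equations, let $\partial S$ be the set of bits occurring an odd number of times. Suppose that $|S|\le s_0:=\beta NQ/2$. Let $J$ consist of those $j$ for which $S$ contains more than half of the equations $(j,i)$, and let $\tau=|S\triangle(J\times[Q])|$. Then $|J|\le\beta N$. The edge bits give $|\partial S|\ge\lambda\tau$, and the other bits give $|\partial S|\ge Q|J|/2-3\tau$. Hence

$$
|S|\le Q|J|+\tau\le\Lambda|\partial S|,\qquad\Lambda=2+7/\lambda.\tag{19}
$$

We now use the construction of [16, 17]. Work modulo the Boolean relations, in the basis $\chi_U=\prod_{z\in U}(1-2z)$. For $|U|\le s_0/(3\Lambda)$, put $L(\chi_U)=(-1)^{b(S)}$ if $U=\partial S$ with $|S|\le s_0$, where $b(S)$ is the sum of the constant terms in $S$. Otherwise put $L(\chi_U)=0$. By (19), such a set $S$ has size at most $s_0/3$ and is unique.

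On sets of size at most $s_0/(6\Lambda)$, the relation $L(\chi_U\chi_{U'})\ne0$ is therefore an equivalence relation, and the signs multiply. The moment matrix is thus a direct sum of positive semidefinite rank-one blocks. Adding one equation to $S$ shows that $L$ annihilates the multiples of $1-(-1)^{b(\{E\})}\chi_{\partial\{E\}}$ for each equation $E$, up to degree $\Omega(NQ)$. The same follows for any multilinear polynomial in the six bits of $E$ that vanishes on its solutions.

On the solutions of (18), its left side belongs to $\{0,2,4,6\}$. It is therefore twice the sum of three Boolean functions of the six bits. Introduce three new variables for these functions, and extend $L$ by substitution. This divides the available degree by at most six.

Let $\ell_j$ be the sum over $i$ of the left sides of (18), minus twice the sum of the corresponding new variables. Its coefficients have absolute sum $3Q+3Q+6Q$, and property 2 holds. At a Boolean point,

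$$
\ell_j\equiv b_j+\sum_{a\in E_j}\sum_iz_{a,i}\pmod2.
$$

Property 1 follows by evaluating the original system at $z_a\equiv\sum_iz_{a,i}$. ∎
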